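\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{defi}{Definition}[section]
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[defi]{Example}
\newtheorem{rem}[defi]{Remark}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{U-Statistics Inherit the Central Limit Theorem and the Bootstrap from Their Linear Part under Non-Summable Strong Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dehling and Wendler \cite{dw} proved a CLT for U-statistics of strongly mixing data with $\alpha(n)=O(n^{-\rho})$, $\rho>\frac{3\gamma\delta+\delta+5\gamma+2}{2\gamma\delta}$, where the kernel has $2+\delta$ moments and the data have $\gamma$ moments. We show that the degenerate part is negligible, almost surely, as soon as $\rho>\frac{2+\delta}{2+3\delta}$. The U-statistic then satisfies the CLT if and only if its linear part does. The new exponent is always smaller than one, is $\frac13$ for bounded kernels, depends neither on $\gamma$ nor on the dimension, and cannot be lowered. The proof splits the empirical measure according to the range of dependence. It also covers the circular block bootstrap with arbitrary block lengths.

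For real data we show in addition that mixing can be dropped altogether if the kernel satisfies the variation condition, all sample means have variance $O(1/n)$, and $\gamma>\frac{2+\delta}{2+2\delta}$. This threshold is sharp too.
\end{abstract}

\section{U-Statistic CLT}

Many statistics, among them the sample variance and Gini's mean difference, average a function over all pairs of observations. Throughout, $(X_n)_{n\in\N}$ is a strictly stationary sequence in $\R^d$ with marginal distribution $F$, and a kernel is a symmetric measurable function $h:\R^d\times\R^d\to\R$.

\begin{defi}
The U-statistic belonging to the kernel $h$ is
\[
U_n(h)=\frac{1}{n(n-1)}\sum_{1\le i\ne j\le n}h(X_i,X_j).
\]
\end{defi}

Put $\theta=\iint h\,dF\,dF$, $h_1(x)=\int h(x,y)\,dF(y)-\theta$ and $h_2(x,y)=h(x,y)-h_1(x)-h_1(y)-\theta$. The decomposition of Hoeffding \cite{hoef} reads
\[
\sqrt n\,(U_n(h)-\theta)=\frac2{\sqrt n}\sum_{i=1}^nh_1(X_i)+\sqrt n\,U_n(h_2).
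\]
The first term, the linear part, is an ordinary partial sum. The question specific to U-statistics is how much dependence is allowed before the second term, the degenerate part, contributes to the limit.

\begin{defi}
For random elements $Y,Z$ let $\alpha(Y,Z)$ be the supremum of $|P[A\cap B]-P[A]P[B]|$ over $A\in\sigma(Y)$, $B\in\sigma(Z)$. Let $\beta(Y,Z)\ge\alpha(Y,Z)$ be the total variation distance between the law of $(Y,Z)$ and the product of its marginals. Set
\[
\alpha(m)=\sup_{k}\alpha\big((X_i)_{i\le k},(X_i)_{i\ge k+m}\big)
\]
and define $\beta(m)$ likewise. The sequence is strongly mixing if $\alpha(m)\to0$ and absolutely regular if $\beta(m)\to0$.
\end{defi}

Under absolute regularity the CLT goes back to Yoshihara \cite{yosh}; recent refinements are due to Giraudo \cite{gir1,gir2}. For strong mixing, one of two continuity conditions is commonly imposed. The first comes from Dehling and Wendler \cite{dw}, the second from Denker and Keller \cite{dk}.

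\begin{defi}
Let $\cP$ consist of $F\times F$ and the laws of all pairs $(X_i,X_j)$, $i,j\in\N$. A kernel $h$
\begin{itemize}
\item has uniform $p$-moments if $\int|h|^p\,dQ\le M<\infty$ for all $Q\in\cP$;
\item is $\cP$-Lipschitz-continuous if there is an $L$ with
\[
E\big[|h(X,Y)-h(X',Y)|\one_{\{|X-X'|\le\eps\}}\big]\le L\eps
\]
for all $\eps>0$ and all triples such that the laws of $(X,Y)$ and $(X',Y)$ are in $\cP$;
\item satisfies the variation condition if there is an $L$ such that, for $(X,Y)\sim F\times F$ and all $\eps>0$, the oscillation of $h$ on the ball of radius $\eps$ around $(X,Y)$ has expectation at most $L\eps$.
\end{itemize}
\end{defi}

Both orders of a pair belong to $\cP$. This is also needed in \cite{dw}, where the observation to be replaced may be the earliest or the latest one.

For $d=1$, a $\cP$-Lipschitz-continuous kernel with uniform $(2+\delta)$-moments, and $E|X_1|^\gamma<\infty$, Theorem 1.8 of \cite{dw} gives the CLT if
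\begin{equation}\label{old}
\alpha(n)=O(n^{-\rho})\quad\text{for some }\rho>\frac{3\gamma\delta+\delta+5\gamma+2}{2\gamma\delta}.
\end{equation}
The proof bounds the second moment of the degenerate part by means of Bradley's coupling \cite{brad}. The same exponent appears in the later papers \cite{dwlil} and \cite{sw}. It exceeds the exponent $\frac{2+\delta}{\delta}$ in the CLT for sample means. Our main result shows that the critical exponent lies below both, in the range where the mixing coefficients need not be summable.

\begin{thm}\label{main}
Let $E|X_1|^\gamma<\infty$ for some $\gamma>0$. Let $h$ have uniform $(2+\delta)$-moments for some $\delta>0$, and let it be $\cP$-Lipschitz-continuous or satisfy the variation condition. If
\begin{equation}\label{new}
\alpha(n)=O(n^{-\rho})\quad\text{for some }\rho>\frac{2+\delta}{2+3\delta},
\end{equation}
then $\sqrt n\,U_n(h_2)=O(n^{-c})$ almost surely for some $c>0$. In particular,
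\[
\sqrt n\,(U_n(h)-\theta)\xrightarrow{\mathcal D}N(0,4\sigma^2)
\quad\text{if and only if}\quad
\frac1{\sqrt n}\sum_{i=1}^nh_1(X_i)\xrightarrow{\mathcal D}N(0,\sigma^2).
\]
\end{thm}

For $\gamma=\delta=2$, the exponent in \eqref{old} is $\frac{13}4$, the one for sample means is $2$, and the one in \eqref{new} is $\frac12$. As $\delta\to0$, the first two tend to infinity and the third tends to $1$.

\begin{exa}[Summable coefficients]\label{ex1}
Condition \eqref{new} holds whenever $\alpha(n)=O(1/n)$. Suppose that $E|h_1(X_1)|^{2+\delta'}<\infty$ and $\sum_n\alpha(n)^{\delta'/(2+\delta')}<\infty$ for some $\delta'>0$. By Theorem 1.7 of Ibragimov \cite{ibra}, the linear part then satisfies the CLT with convergent variances, and
\[
\sigma^2=\var[h_1(X_1)]+2\sum_{k\ge1}\cov[h_1(X_1),h_1(X_{1+k})].
\]
Taking $\delta'=\delta$ shows that Theorem \ref{main} contains the strong mixing CLT of \cite{dw}.
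\end{exa}

\begin{exa}[Non-summable coefficients]
Let $X_i=e_iV_i$, where $(V_i)$ is a positive stationary volatility process and the $e_i$ are iid symmetric signs independent of it. If $h(-x,-y)=-h(x,y)$, then $h_1$ is odd and the $h_1(X_i)$ are martingale differences. Their CLT requires only ergodicity and a finite variance \cite{bill}. For bounded $h$ the moment order is arbitrary, so Theorem \ref{main} gives asymptotic normality for every $\rho>\frac13$.
\end{exa}

For slower mixing we can still determine the order of the degenerate part. Write
\[
p=2+\delta,\qquad\kappa(\rho,p)=\frac{2\rho}{1+\rho}\Big(1-\frac1p\Big).
\]
The inequality in \eqref{new} is equivalent to $\kappa(\rho,p)>\frac12$.

\begin{thm}\label{rate}
Let $\rho>0$ and $0<\tau\le\frac12$.
\begin{enumerate}
\item[(a)] Assume the moment and continuity conditions of Theorem \ref{main} and $\alpha(n)=O(n^{-\rho})$. If $\tau<\kappa(\rho,p)$, then $n^\tau U_n(h_2)=O(n^{-c})$ almost surely for some $c>0$.
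\item[(b)] If $\tau>\kappa(\rho,p)$, there are a real stationary sequence with all moments finite and $\beta(n)=O(n^{-\rho})$, and a $\cP$-Lipschitz-continuous kernel with uniform $p$-moments, such that the $h_1(X_i)$ are iid symmetric signs and $n^\tau U_n(h_2)$ is not tight.
\end{enumerate}
\end{thm}

By (b) with $\tau=\frac12$, the CLT can fail for every $\rho<\frac{2+\delta}{2+3\delta}$, even when the linear part is an iid sum. In that example some other sample mean fluctuates on a scale larger than $n^{-1/2}$. If this is excluded, real data need no mixing at all.

\begin{thm}\label{free}
Let $d=1$ and $E|X_1|^\gamma<\infty$. Let $h$ have uniform $(2+\delta)$-moments and satisfy the variation condition. Assume that
\begin{equation}\label{srd}
\var\Big[\sum_{i=1}^nf(X_i)\Big]=O(n)\quad\text{for every }f\in L^{2+\delta}(F).
\end{equation}
\begin{enumerate}
\item[(a)] If $\gamma>\frac{2+\delta}{2+2\delta}$, then $E|\sqrt n\,U_n(h_2)|\to0$. Hence the equivalence in Theorem \ref{main} holds.
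\item[(b)] For each $0<\gamma<\frac{2+\delta}{2+2\delta}$ there is an example satisfying these assumptions in which $\sqrt n\,U_n(h_2)$ is not tight.
\end{enumerate}
\end{thm}

A finite first moment always suffices in (a). The cases of equality in the thresholds of Theorems \ref{rate} and \ref{free} are not decided here.

\section{Bootstrap for U-Statistics}

We use the circular block bootstrap of Politis and Romano \cite{poli}. Place $X_1,\dots,X_n$ on a circle, fix a block length $l=l_n\le n$, and draw $b=\lfloor n/l\rfloor$ starting points independently and uniformly. Joining the $b$ blocks of length $l$ gives $X_1^\star,\dots,X_{bl}^\star$, whose U-statistic is denoted by $U_n^\star(h)$. The symbols $P^\star$, $E^\star$ and $\var^\star$ refer to the conditional law given the data.

Dehling and Wendler \cite{dw} showed consistency in probability under \eqref{old} for $l\to\infty$, $l=O(n^{1-\eps})$. For almost sure statements they used absolute regularity and $4+\delta$ moments. Sharipov and Wendler \cite{sw} treated nonoverlapping blocks, again with the exponent in \eqref{old}.

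\begin{thm}\label{boot}
Under the assumptions of Theorem \ref{main}, for every sequence of block lengths,
\begin{equation}\label{bootdeg}
nE^\star\big[U_n^\star(h_2)^2\big]\to0\quad\text{almost surely}.
\end{equation}
Suppose moreover that $l\to\infty$, $l/n\to0$, and that $n^{-1/2}\sum_{i\le n}h_1(X_i)$ tends to $N(0,\sigma^2)$, $\sigma^2>0$, with variances tending to $\sigma^2$. Then, in probability,
\begin{gather*}
\var^\star\big[\sqrt{bl}\,U_n^\star(h)\big]\to4\sigma^2,\\
\sup_{x\in\R}\Big|P^\star\big[\sqrt{bl}\,(U_n^\star(h)-E^\star U_n^\star(h))\le x\big]-P\big[\sqrt n\,(U_n(h)-\theta)\le x\big]\Big|\to0 .
\end{gather*}
\end{thm}

\begin{rem}
By \eqref{bootdeg}, the last two statements hold almost surely whenever their analogues for the sample mean of the $h_1(X_i)$ do. We make no claim about $\var[\sqrt n\,U_n(h)]$ under \eqref{new}.
\end{rem}

\section{Auxiliary Results}

The letters $C$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line. For kernels, $\|\cdot\|_q$ is the norm of $L^q(F\times F)$.

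\subsection{Inequalities under Strong Mixing}

We start from a covariance inequality whose constant does not depend on the dimension.

\begin{lem}[Dehling and Philipp \cite{dp}]\label{hilb}
If $\xi,\xi'$ are random vectors in a Euclidean space with $|\xi|,|\xi'|\le1$, then $|E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle|\le10\,\alpha(\xi,\xi')$.
\end{lem}

We need it only for vectors with finitely many values. In that case it is Grothendieck's inequality for the matrix $P[\xi=x,\xi'=y]-P[\xi=x]P[\xi'=y]$.

We have to control polynomially many sums at once. Available maximal inequalities either tie the mixing rate to the size of the class \cite{ap} or assume geometric mixing \cite{dkmw}. In the next lemma, the number $N$ of sums enters only through $N^{1/r}$. The proof combines Lemma \ref{hilb} with the doubling idea of Hoffmann-J{\o}rgensen \cite{hj}.

\begin{lem}\label{selfn}
Let $Z_1,\dots,Z_K$ be centered, square integrable random vectors in $\R^N$ with $\alpha((Z_j)_{j\le k},(Z_j)_{j>k})\le\bar\alpha$ for all $k$. For a coordinate $y$ put
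\[
R(y)=\Big(\sum_jEZ_j(y)^2\Big)^{1/2}+\max_j|Z_j(y)|.
\]
There is an absolute constant $C$ such that for all $t\ge1$ and $r\in\N$
\[
P\Big[\exists y:\ \Big|\sum_jZ_j(y)\Big|>3t2^rR(y)\Big]\le CrK^5N^{1/r}(e^{-t}+\bar\alpha).
\]
\end{lem}

The following decomposition is our main tool. It takes the place of the block coupling that is available under absolute regularity. Its $k$-th piece behaves as if it consisted of independent clusters of length $m_k$ covering a proportion $m_k^{-\rho}$ of the sample.

Let $\xi_i=\psi(X_i)$, where $\psi$ is a measurable map into a finite set $S$, and let $F_\psi$ be the law of $\xi_1$. On $\{1,\dots,n\}\times S$ define
\[
\lambda=\sum_{i=1}^n\delta_i\times F_\psi,\qquad\nu=\sum_{i=1}^n\delta_{(i,\xi_i)}-\lambda,\qquad\|f\|_q=\max_i\|f(i,\cdot)\|_{L^q(F_\psi)}.
\]
For a signed measure $\mu$, we write $\mu(f)=\int f\,d\mu$ and denote the variation measure by $|\mu|$.

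\begin{lem}\label{decomp}
Let $\alpha(m)\le C_0m^{-\rho}$ with $0<\rho\le1$, and let $A,\eta>0$. There are $D,C,n_0$, depending only on $C_0,\rho,A,\eta$, with the following property. For $n\ge n_0$ and any set $\cF$ of at most $n^A$ functions on $\{1,\dots,n\}\times S$, there are numbers $1=m_0<\dots<m_D$, a random partition $G_0,\dots,G_D$ of $\{1,\dots,n\}$ and random signed measures with $\nu=\nu_0+\dots+\nu_D$ such that, for all $k$ and all $q\in[2,\infty]$,
\begin{gather}
|\nu_k(f)|\le n^\eta\Big(\sqrt n\,m_k^{\frac12-\rho(\frac12-\frac1q)}\|f\|_q+m_k\|f\|_\infty\Big)\quad\text{a.s. for all }f\in\cF,\label{d1}\\
E\big[|\nu_k|(\varphi)\big]\le n^{1+\eta}m_k^{-\rho(1-\frac1q)}\|\varphi\|_q\quad\text{for all }\varphi\ge0,\label{d2}\\
E[\#G_k]\le n^{1+\eta}m_k^{-\rho},\qquad\Big|\nu_k-\sum_{i\in G_k}\delta_{(i,\xi_i)}\Big|\le C\lambda.\label{d3}
\end{gather}
\end{lem}

\subsection{Bounds for the Degenerate Part}

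Let $\pi$ be a finite Borel partition of $\R^d$. A \emph{$\pi$-kernel} is a kernel that is constant on each product of two cells. A \emph{$\pi$-striped set} is a Borel set of the form $B=\bigcup_{a\in\pi}a\times B_a$. Given a set $\cW\subset[-1,1]^n$ of weight vectors and a kernel $u$ with degenerate part $u_2$, put
\[
T(u)=\max_{w\in\cW}\Big|\sum_{i,j=1}^nw_iw_ju_2(X_i,X_j)\Big|.
\]
This is subadditive in $u$. We write $Y_n\preceq y_n$ if for every $\eta>0$ there are $c,C>0$ with $P[Y_n>n^\eta y_n]\le Cn^{-c}$. By Markov's inequality, this holds if $Y_n\ge0$ and $EY_n=O(y_n)$.

\begin{lem}\label{step}
Let $\alpha(m)=O(m^{-\rho})$ with $0<\rho\le1$, let $2\le q<\infty$, and put
\[
m_*=n^{1/(1+\rho)},\qquad H=(n/m_*)^{2/q}.
\]
Suppose that $\#\pi\le n^A$ and $\#\cW\le n^A$. The following bounds hold with constants that do not depend on the choice of $\pi$, $\cW$, $u$ and $B$.
\begin{enumerate}
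\item[(a)] For a $\pi$-kernel $u$ with $|u|\le2H$,
\[
T(u)\preceq n^{3/2}\|u\|_q+(1+\|u\|_q)Hm_*^2\qquad\text{and}\qquad T(u)\preceq(\#\pi)^2Hm_*^2 .
\]
\item[(b)] For a $\pi$-striped set $B$ with $(F\times F)(B)\le n^{-4}$,
\[
\#\{(i,j):i,j\le n,\ (X_i,X_j)\in B,\ (X_j,X_i)\in B\}\preceq m_*^2 .
\]
\end{enumerate}
\end{lem}

In Theorems \ref{main} and \ref{rate}(a), continuity of $h$ and the moment of $X_1$ are used only for the next approximation.

\begin{lem}\label{approx}
Assume the moment and continuity conditions of Theorem \ref{main}. There are $s,C>0$ such that for each $\eps\in(0,1)$ there are a partition $\pi_\eps$ with at most $C\eps^{-2d}$ cells and a $\pi_\eps$-kernel $h^\eps$ with the following properties.
\begin{enumerate}
\item[(a)] $\|h^\eps\|_p\le\|h\|_p$ and $\|h-h^\eps\|_1\le C\eps^{2s}$.
\item[(b)] For each $Q\in\cP$ there is a $\pi_\eps$-striped set $B$ with
\[
(F\times F)(B)\le C\eps^s,\qquad\int_{B^c}|h-h^\eps|\,dQ\le C\eps^s.
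\]
\end{enumerate}
\end{lem}

Combining these two lemmas gives the bound from which both the almost sure rates and the bootstrap result follow.

\begin{lem}\label{weight}
Under the assumptions of Theorem \ref{rate}(a), for every $A>0$ there are $c,C>0$ such that
\[
P\big[T(h)>n^{2-\tau-c}\big]\le Cn^{-c}
\]
for all $n$ and all $\cW\subset[-1,1]^n$ with $\#\cW\le n^A$.
\end{lem}

\section{Proofs}

The lemmas are proved first, followed by the theorems in the order of their statement.

\subsection{Auxiliary Results}

\begin{proof}[Proof of Lemma \ref{selfn}]
For an interval $J\subset\{1,\dots,K\}$ let $S_J(y)=\sum_{j\in J}Z_j(y)$, and define $R_J(y)\le R(y)$ like $R(y)$ with $j$ restricted to $J$. Call $J$ \emph{exceptional for $y$} if $|S_J(y)|>2tR_J(y)$.

\emph{Step 1.} We show that for fixed $J$ and $y$
\begin{equation}\label{one}
P[J\text{ is exceptional for }y]\le q_0:=13e^{-t}+96K\bar\alpha .
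\end{equation}
Let $V$ be a sum of real functions of the individual $Z_j$, and let $\tilde V$ be a sum of independent variables with the same laws. The inequality of Volkonskii and Rozanov \cite{vr} gives $|Ee^{ixV}-Ee^{ix\tilde V}|\le16K\bar\alpha$ for all real $x$. The function $\phi(x)=(1-|x|)_+$ is a characteristic function, and $2\phi(x/(2t))-\phi(x/t)$ lies between the indicators of $[-t,t]$ and $[-2t,2t]$. Hence
\begin{equation}\label{comp}
P[|V|>2t]\le P[|\tilde V|>t]+48K\bar\alpha .
\end{equation}
Write $z_j=Z_j(y)$. If all $z_j$, $j\in J$, vanish almost surely, \eqref{one} is trivial. Otherwise rescale so that $\sum_{j\in J}Ez_j^2=1$. Put
\[
V_1=\sum_{j\in J}z_j\one_{\{|z_j|\le1\}},\qquad V_2=\sum_{j\in J}\one_{\{|z_j|>1\}}.
\]
Since $|S_J(y)|\le|V_1|+V_2\max_{j\in J}|z_j|$, an exceptional $J$ has $|V_1|>2t$ or $V_2>2t$. From $Ez_j=0$ and $e^x\le1+x+x^2$ on $[-1,1]$ we get $E\exp(\pm z_j\one_{\{|z_j|\le1\}})\le1+Ez_j^2$. Thus $Ee^{\pm\tilde V_1}\le e$. Also $\sum_JP[|z_j|>1]\le1$, so $Ee^{\tilde V_2}\le e^2$. Markov's inequality and \eqref{comp} give \eqref{one}.

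\emph{Step 2.} Let $A^i_J$ be the set of those $y$ for which $J$ contains $2^i$ disjoint exceptional intervals, and put $A^i=A^i_{[1,K]}$. The set $A^i_J$ is determined by $(Z_j)_{j\in J}$, and $P[y\in A_J^i]\le K^2q_0$. Moreover,
\begin{equation}\label{split}
A^{i+1}\subset\bigcup_{k<K}\big(A^i_{[1,k]}\cap A^i_{[k+1,K]}\big).
\end{equation}
Fix $i$ and $k$. Let $\xi,\xi'\in\R^N$ be the indicator vectors of $A^i_{[1,k]}$ and $A^i_{[k+1,K]}$, scaled to Euclidean length one; an empty set gives the zero vector. By the Cauchy--Schwarz inequality, $(E\xi(y))^2\le K^2q_0E\xi(y)^2$. So $|E\xi|^2\le K^2q_0$, and the same holds for $\xi'$. Lemma \ref{hilb} yields
\[
E\langle\xi,\xi'\rangle\le K^2q_0+10\bar\alpha.
\]
Therefore, outside an event of probability at most $2rK^2N^{1/r}(K^2q_0+10\bar\alpha)$, we have $\langle\xi,\xi'\rangle\le N^{-1/r}/(2K)$ for all $0\le i<r$ and $k<K$. Both sets are contained in $A^i$, so their intersection has at most $\langle\xi,\xi'\rangle\,\#A^i$ elements. Now \eqref{split} gives $\#A^{i+1}\le\frac12N^{-1/r}\#A^i$. Since $\#A^0\le N$, the set $A^r$ is empty.

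\emph{Step 3.} Suppose that $A^r$ is empty and fix $y$. Go through $1,\dots,K$ and close the current interval as soon as it is exceptional for $y$. This cuts $\{1,\dots,K\}$ into at most $2^r$ intervals. Each is nonexceptional, or becomes so when its last point is removed. Each therefore satisfies $|S_J(y)|\le(2t+1)R(y)\le3tR(y)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{decomp}]
Let $D=\lceil8/\eta\rceil$, $K=\lceil n^{1/D}\rceil$ and $m_j=K^j$, so that $n\le K^D\le2^Dn$. A \emph{block of level $j$} is a nonempty set $\{1,\dots,n\}\cap(am_j,(a+1)m_j]$ with an integer $a$. Its \emph{children} are the at most $K$ blocks of level $j-1$ that it contains. There is one block of level $D$. Let $\nu_I$ be the restriction of $\nu$ to $I\times S$, and put
\[
t=\log n,\qquad r=\lceil\log_2\log n\rceil,\qquad\Lambda=6t2^r\le12\log^2n.
\]

\emph{Construction.} For each block $I$ of level $j$ we define centered random signed measures $\zeta_I^0,\dots,\zeta_I^j$ on $I\times S$. They depend only on $(\xi_i)_{i\in I}$ and add up to $\nu_I$. At level $0$ we set $\zeta^0_I=\nu_I$ and call every block bad. At level $j\ge1$, let $W_I^k=\sum_J\zeta_J^k$ for $k<j$, where $J$ runs over the children of $I$. Call $I$ \emph{good} if
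\begin{equation}\label{good}
|W_I^k(f)|\le\Lambda\Big(\Big(\sum_JE\zeta_J^k(f)^2\Big)^{1/2}+\max_J|\zeta_J^k(f)|\Big)\quad\text{for all }k<j,\ f\in\cF,
\end{equation}
and \emph{bad} otherwise. Set
\begin{align*}
\zeta_I^k&=\one_{\{I\text{ good}\}}W_I^k-E\big[\one_{\{I\text{ good}\}}W_I^k\big]\qquad(k<j),\\
\zeta_I^j&=\one_{\{I\text{ bad}\}}\nu_I-E\big[\one_{\{I\text{ bad}\}}\nu_I\big].
\end{align*}
These add up to $\nu_I$, because $\sum_kW_I^k=\nu_I$ and $E\nu_I=0$. The second formula also holds at level $0$. Finally, let $\nu_k=\zeta^k_{\{1,\dots,n\}}$, and let $G_k$ consist of those $i$ for which the highest bad block containing $i$ has level $k$.

\emph{Bad blocks are rare.} Apply Lemma \ref{selfn} to the vectors $(\zeta_J^k(f))_{k<j,f\in\cF}$, once for the odd-numbered and once for the even-numbered children. We can take $N\le Dn^A$ and $\bar\alpha=\alpha(m_{j-1})\le C_0Km_j^{-\rho}$. Further, $e^{-t}\le2^Dm_j^{-\rho}$ and $rN^{1/r}=n^{o(1)}=o(K)$. So for large $n$, every block of level $j$ satisfies
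\begin{equation}\label{bad}
P[I\text{ bad}]\le a_j:=K^7m_j^{-\rho}.
\end{equation}
For $j=0$ this is trivial.

\emph{Proof of \eqref{d1}.} Fix $k$ and $f\in\cF$. For $j\ge k$, let $v_j$ be the largest $L^2(P)$-norm and $s_j$ the largest $L^\infty(P)$-norm of $\zeta_I^k(f)$ over the blocks of level $j$. H\"older's inequality and \eqref{bad} give
\[
v_k\le2a_k^{\frac12-\frac1q}m_k\|f\|_q,\qquad s_k\le4m_k\|f\|_\infty .
\]
For $j>k$, condition \eqref{good} and $E\max_J\zeta_J^k(f)^2\le Kv_{j-1}^2$ give
\[
v_j\le2\Lambda\sqrt K\,v_{j-1},\qquad s_j\le2\Lambda\big(\sqrt K\,v_{j-1}+s_{j-1}\big).
\]
Consequently $s_D\le(2\Lambda)^D\big(DK^{(D-k)/2}v_k+s_k\big)$. Now $K^{(D-k)/2}m_k\le C\sqrt{nm_k}$ and $\Lambda^DK^7=o(n^\eta)$, which proves \eqref{d1}.

\emph{Proof of \eqref{d2}.} For a block of level $k$,
\[
E\big[|\zeta_I^k|(\varphi)\big]\le2E\big[\one_{\{I\text{ bad}\}}|\nu_I|(\varphi)\big]\le4a_k^{1-\frac1q}m_k\|\varphi\|_q.
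\]
Each further level multiplies this bound by at most $2K$, and $(2K)^{D-k}m_k\le4^Dn$.

\emph{Proof of \eqref{d3}.} By \eqref{bad}, $P[i\in G_k]\le a_k$. For the second assertion, define $G_k(I)$ like $G_k$, using only $I$ and its descendants. We claim that at level $j$
\[
\Big|\zeta_I^k-\sum_{i\in G_k(I)}\delta_{(i,\xi_i)}\Big|\le c_j\lambda,\qquad\text{where }c_0=3,\ c_j=2c_{j-1}+1.
\]
For $k=j$ this follows from $E|\nu_I|\le2\lambda$. For $k<j$, the set $G_k(I)$ is the union of the $G_k(J)$ if $I$ is good, and is empty otherwise. The children are disjoint. So by induction, $\one_{\{I\text{ good}\}}W_I^k$ differs from the sum of point masses by at most $c_{j-1}\lambda$, and $E|W_I^k|\le(c_{j-1}+1)\lambda$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{step}]
Fix $\eta>0$. We use repeatedly that $nm_*^{-\rho}=m_*$ and that, because $\rho\le1$,
\begin{equation}\label{crit}
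nm^{1-\rho}\le m_*^2\qquad\text{for }m\le m_*.
\end{equation}

(a) Let $\xi_i$ be the cell of $X_i$, and regard $u$ as a function of two cells. Apply Lemma \ref{decomp} to the at most $2n^{2A}$ functions
\[
f_{w,y}(i,x)=w_iu(x,y),\qquad e_{w,y}(i,x)=w_i\one_{\{x=y\}}\qquad(w\in\cW,\ y\in\pi).
\]
We have
\[
\sum_{i,j}w_iw_ju_2(X_i,X_j)=\sum_{k,k'=0}^D\iint w_iw_ju(x,y)\,d\nu_k(i,x)\,d\nu_{k'}(j,y),
\]
and by symmetry it suffices to bound the terms with $k\le k'$.

Suppose that $m_k\le m_*$. Put $\varphi(j,y)=\|u(\cdot,y)\|_{L^q(F)}$, so that $\|\varphi\|_q=\|u\|_q$. Apply \eqref{d1} to the inner integral $\nu_k(f_{w,y})$. For all $w$ simultaneously, the modulus of the term is at most
\[
n^\eta\Big(\sqrt n\,m_k^{\frac12-\rho(\frac12-\frac1q)}|\nu_{k'}|(\varphi)+2Hm_k|\nu_{k'}|(1)\Big).
\]
By \eqref{d2} and $m_{k'}\ge m_k$, this has expectation at most
\[
n^{2\eta}\Big(n^{3/2}m_k^{\frac12-\rho(\frac32-\frac2q)}\|u\|_q+2Hnm_k^{1-\rho}\Big).
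\]
The coefficient of $\|u\|_q$ in the bracket is monotone in $m_k$. It equals $n^{3/2}$ at $1$ and $Hm_*^2$ at $m_*$. The second summand is at most $2Hm_*^2$ by \eqref{crit}.

If $m_k>m_*$, we bound the term by $2H|\nu_k|(1)|\nu_{k'}|(1)$. By \eqref{d2}, each of the last two factors has expectation at most $n^\eta m_*$.

Applying Markov's inequality to each of these variables shows that, with probability $1-O(n^{-\eta})$,
\[
T(u)\le Cn^{4\eta}\big(n^{3/2}\|u\|_q+(1+\|u\|_q)Hm_*^2\big).
\]
As $\eta$ was arbitrary, this is the first bound.

For the second bound, note that $T(u)\le2H(\#\pi)^2\max_{w,y}\nu(e_{w,y})^2$. If $m_k\le m_*$, then \eqref{d1} with exponent $\infty$ and \eqref{crit} give $|\nu_k(e_{w,y})|\le2n^\eta m_*$. Otherwise we use $|\nu_k(e_{w,y})|\le|\nu_k|(1)$. So $E\max_{w,y}|\nu(e_{w,y})|\le Cn^\eta m_*$, and Markov's inequality applies again.

(b) Call a cell $a$ thin if $F(B_a)\le n^{-2}$. The other cells have total mass at most $n^{-2}$. Hence all of $X_1,\dots,X_n$ lie in thin cells with probability at least $1-1/n$. Apply Lemma \ref{decomp} with $\xi_i=(\one_{B_a}(X_i))_{a\in\pi}$ to the indicators of the $B_a$. For thin $a$ and large $n$, \eqref{d1} with exponent $2$ and \eqref{d3} give
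\[
\#\{i\in G_k:X_i\in B_a\}\le n^\eta\big(\sqrt{m_k/n}+m_k\big)+C/n\le3n^\eta m_k .
\]
The set of pairs to be counted is symmetric, so consider its part in $G_k\times G_{k'}$ with $k\le k'$. For such a pair, $X_i\in B_a$, where $a$ is the cell of $X_j$. When all occupied cells are thin, there are thus at most $3n^\eta m_k\#G_{k'}$ pairs. If $m_k\le m_*$, this bound has expectation at most $3n^{2\eta}m_*^2$, by \eqref{d3} and \eqref{crit}. If $m_k>m_*$, we use the bound $\#G_k\,\#G_{k'}$ instead, in which both factors have expectation at most $n^\eta m_*$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{approx}]
Cover the ball $\{|x|\le1/\eps\}$ by at most $C\eps^{-2d}$ disjoint cubes of diameter at most $\eps$. The rest of $\R^d$ forms one further cell $a_\infty$, with $F(a_\infty)\le C\eps^\gamma$. On each product of two cells let $h^\eps$ be the $F\times F$-average of $h$, or zero if the product is a null set. Then $\|h^\eps\|_p\le\|h\|_p$. By the Cauchy--Schwarz inequality, products involving $a_\infty$ contribute at most $C\eps^{\gamma/2}$ to $\|h-h^\eps\|_1$. Put $2s=\min\{1,\gamma/2\}$.

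Assume first the variation condition. Let $o(a,a')$ be the oscillation of $h$ on the product of the cubes $a$ and $a'$. Then $\sum F(a)F(a')o(a,a')\le2L\eps$, and $|h-h^\eps|\le o(a,a')$ on every such product of positive mass. This gives (a). For (b), let $B$ be the union of the products that are null, involve $a_\infty$, or have $o(a,a')>\sqrt\eps$.

Now let $h$ be $\cP$-Lipschitz-continuous. Given $(X,Y)$, draw $X'$ and $Y'$ independently from $F$ conditioned on the cell of $X$ and of $Y$, respectively. If $(X,Y)\sim F\times F$, then $(X',Y)$ and $(X',Y')$ have this law too, and $h^\eps(X,Y)=E[h(X',Y')\mid X,Y]$. Changing one argument at a time shows that the products of cubes contribute at most $2L\eps$ to $\|h-h^\eps\|_1$. This gives (a).

For (b), let $(X,Y)\sim Q$. With respect to $F\times F$, the pair $(X',Y)$ has the density
\[
\varphi(x,y)=P[X\in a\mid Y=y]/F(a),\qquad x\in a,
\]
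where $\varphi=0$ if $F(a)=0$. The set $B=\{\varphi>\eps^{-s}\}\cup(a_\infty\times\R^d)$ is striped and has mass at most $C\eps^s$. Also, $(X,Y)\in B$ if and only if $(X',Y)\in B$.

Let $\mu$ be $\eps^s$ times the law of $(X,X',Y)$ restricted to $\{(X,Y)\notin B\}$. Its $(x,y)$-marginal is at most $Q$, and its $(x',y)$-marginal is at most $F\times F$. The two differences are nonnegative measures with the same $y$-marginal. Couple them conditionally independently given $y$, and add the result to $\mu$. We obtain a probability measure that dominates $\mu$ and has the pair marginals $Q$ and $F\times F$. The $\cP$-Lipschitz condition applies to it. As $|x-x'|\le\eps$ holds $\mu$-almost everywhere,
\[
E\big[|h(X,Y)-h(X',Y)|\one_{B^c}(X,Y)\big]\le L\eps^{1-s}\le L\eps^s .
\]
Finally, $h^\eps(X,Y)=h^\eps(X',Y)$, and
\[
E\big[|h-h^\eps|(X',Y)\one_{B^c}(X',Y)\big]\le\eps^{-s}\|h-h^\eps\|_1\le C\eps^s.\qedhere
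\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{weight}]
Since $\kappa(1,p)>\frac12\ge\tau$, we may assume that $\rho\le1$. Choose $q\in(2,p)$ with $\kappa':=\kappa(\rho,q)>\tau$, and take $m_*$ and $H$ from Lemma \ref{step}. Then
\[
Hm_*^2=n^{2-\kappa'},\qquad H^{1-p}\le H^{1-q}=n^{-\kappa'} .
\]
Let $\eps=n^{-6/s}$ and $\eps_0=n^{-(\kappa'-\tau)/(5d)}$. Let $g$ and $g_0$ be the kernels $h^\eps$ and $h^{\eps_0}$ of Lemma \ref{approx}, clipped to $[-H,H]$. We bound the three terms in
\[
T(h)\le T(g_0)+T(g-g_0)+T(h-g).
\]
The second bound of Lemma \ref{step}(a) gives
\[
T(g_0)\preceq\eps_0^{-4d}n^{2-\kappa'}=n^{2-\tau-(\kappa'-\tau)/5}.
\]

The common refinement of $\pi_\eps$ and $\pi_{\eps_0}$ has polynomially many cells. Interpolating between $L^1$ and $L^p$ in Lemma \ref{approx}(a), we get $\|g-g_0\|_q\le\|h^\eps-h^{\eps_0}\|_q\le Cn^{-c}$. The first bound of Lemma \ref{step}(a) now gives
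\[
T(g-g_0)\preceq n^{3/2-c}+n^{2-\kappa'}.
\]

For the last term put $e=|h-g|$. Then
\[
T(h-g)\le\sum_{i,j}e(X_i,X_j)+2n\sum_i\int e(X_i,y)\,dF(y)+n^2\|e\|_1
\]
and
\[
e\le|h|\one_{\{|h|>H\}}+\min\{2H,|h-h^\eps|\}.
\]
So $\|e\|_1\le MH^{1-p}+C\eps^{2s}\le Cn^{-\kappa'}$, and the last two summands in the bound for $T(h-g)$ have expectation $O(n^{2-\kappa'})$. The pairs $(X_i,X_j)$ with $i,j\le n$ have at most $2n$ different laws. Let $B$ be the union of the corresponding sets from Lemma \ref{approx}(b). It is striped, and its mass is at most $Cn^{-5}\le n^{-4}$ for large $n$. By symmetry of the kernels,
\begin{multline*}
\sum_{i,j}e(X_i,X_j)\le\sum_{i,j}\big(|h|\one_{\{|h|>H\}}+2|h-h^\eps|\one_{B^c}\big)(X_i,X_j)\\
+2H\,\#\{(i,j):(X_i,X_j)\in B,\ (X_j,X_i)\in B\}.
\end{multline*}
The sum on the right has expectation $O(n^{2-\kappa'})$, and Lemma \ref{step}(b) bounds the remaining term. Hence $T(h-g)\preceq n^{2-\kappa'}$.

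All exponents obtained are strictly smaller than $2-\tau$, which proves the lemma.
\end{proof}

\subsection{U-Statistic CLT}

\begin{proof}[Proof of Theorems \ref{main} and \ref{rate}(a)]
Let $\cW$ consist of the indicator vectors of $\{1,\dots,m\}$, $m\le n$. Lemma \ref{weight} and the Borel--Cantelli lemma along $n=2^k$ give
\[
\sum_{i,j\le m}h_2(X_i,X_j)=O(m^{2-\tau-c})\quad\text{a.s.},
\]
where we may take $c\le\frac12$. The diagonal terms add up to $O(m)$ almost surely, by the ergodic theorem. This proves Theorem \ref{rate}(a). Theorem \ref{main} is the case $\tau=\frac12$, combined with Slutsky's lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}(b)]
As in the counterexamples of Davydov \cite{davy} for partial sums, we use rare long runs. Let $e_{j,k}$, $j\ge1$, $k\in\mathbb Z$, be independent and symmetric with values in $\{0,\pm1\}$, and let $P[e_{j,k}\ne0]=2^{-j(1+\rho)}$. If $e_{j,k}\ne0$, we call $[k,k+2^j)$ a run of order $j$. Almost surely, each time $i$ lies in finitely many runs. Since $2(1+\rho/p)/(1+\rho)=2-\kappa(\rho,p)$, we can choose $0<a<\rho/p$ with
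\[
2(1+a)/(1+\rho)>2-\tau.
\]
Put $Y_i=2^{ja}e_{j,k}$, where $(j,k)$ is the lexicographically largest run containing $i$, and $Y_i=0$ if there is none. Then $Y_i$ is symmetric and $E|Y_i|^p\le\sum_j2^{j(ap-\rho)}<\infty$.

Let $(Y_i')$ be an independent copy of $(Y_i)$, and let $(V_i)$ be iid symmetric signs independent of both. Enumerate the possible values of $(Y_i,Y_i',V_i)$ so that those with orders at most $j$ receive numbers of size $O(j^2)$, and let $X_i$ be this number. The orders have exponential tails, so $X_i$ has all moments.

The probability that some run contains two given times at distance $m$ is at most $2\sum_{2^j>m}2^{-j\rho}=O(m^{-\rho})$. If all such runs are deleted, the observations up to the first time become independent of those from the second time on. Hence $\beta(m)=O(m^{-\rho})$.

For numbers $x$ and $\tilde x$ encoding $(y,y',v)$ and $(\tilde y,\tilde y',\tilde v)$, put
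\[
h(x,\tilde x)=y\tilde y'+y'\tilde y+v+\tilde v,
\]
and let $h=0$ elsewhere. Independence of the three sequences gives uniform $p$-moments. The $\cP$-Lipschitz condition holds because the data are integers: its left side vanishes for $\eps<1$ and is bounded. We have $\theta=0$, $h_1(X_i)=V_i$ and
\[
n(n-1)U_n(h_2)=2\sum_{i\le n}Y_i\sum_{i\le n}Y_i'-2\sum_{i\le n}Y_iY_i' .
\]
The last sum is $O_P(n)$.

Let $j$ be the smallest integer with $2^{j(1+\rho)}\ge n$. The expected number of runs of $(Y_i)$ that have order at least $j$ and meet $[1,n]$ is bounded in $n$. The expected number of runs of order $j$ inside $[1,n]$ is bounded away from zero for large $n$. So, with probability bounded away from zero, exactly one run of order at least $j$ meets $[1,n]$, and this run has order $j$ and lies inside $[1,n]$. Reversing its sign changes $\sum_{i\le n}Y_i$ by $2\cdot2^{j(1+a)}$. Therefore
\[
P\Big[\Big|\sum_{i\le n}Y_i\Big|\ge n^{(1+a)/(1+\rho)}\Big]\ge c.
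\]
The same holds independently for $(Y_i')$. By the choice of $a$, the sequence $n^\tau U_n(h_2)$ is not tight.
\end{proof}

\begin{proof}[Proof of Theorem \ref{free}(a)]
We write step kernels as inner products; for positive definite kernels, Hilbert space representations were used in \cite{dsw}. In this proof let $\nu=\sum_{i\le n}(\delta_{X_i}-F)$, so that $(\nu\times\nu)(h)=\sum_{i,j}h_2(X_i,X_j)$.

By \eqref{srd} and the uniform boundedness principle, $E\nu(f)^2\le Cn\|f\|_p^2$ for all $f\in L^p(F)$. Insert $f=\sum_a\pm f_a$, average over the signs, and apply the inequalities of Jensen and Khintchine. This classical argument of Marcinkiewicz and Zygmund gives
\begin{equation}\label{mz}
\sum_aE\nu(f_a)^2\le Cn\Big\|\Big(\sum_af_a^2\Big)^{1/2}\Big\|_p^2 .
\end{equation}
Consider a function $u(x,y)=\sum_{a=1}^N\one_{I_a}(x)f_a(y)$ with disjoint sets $I_a$ of masses $F_a$; null sets may be omitted. Then
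\[
(\nu\times\nu)(u)=\sum_a\nu(F_a^{-1/p}\one_{I_a})\,\nu(F_a^{1/p}f_a).
\]
For the first family of functions, the norm in \eqref{mz} equals $N^{1/p}$. For the second it is at most $N^{1/2-1/p}\|u\|_p$, by H\"older's inequality. The Cauchy--Schwarz inequality gives
\begin{equation}\label{rank}
E|(\nu\times\nu)(u)|\le Cn\sqrt N\,\|u\|_p .
\end{equation}

Let $\eps=n^{-1/2-c}$ and $H=\eps^{-1/(p-1)}$. Let $R$ be $\eps^{-p/(2\gamma(p-1))}$, rounded up to a multiple of $\eps$. As $p<2\gamma(p-1)$, we can fix $c>0$ so that $R/\eps=o(n)$. Let $\bar h$ be $h$ clipped to $[-H,H]$, and divide $\R^2$ into grid squares of side $\eps$. On squares with $x\in[-R,R)$ or $y\in[-R,R)$, let $u^-$ and $u^+$ be the infimum and the supremum of $\bar h$. Elsewhere let $u^\pm=\pm H$. For $\Delta=u^+-u^-$, the variation condition gives
\[
\|\Delta\|_1\le2L\eps+CHR^{-2\gamma}\le C\eps,\qquad\|\Delta\|_p^p\le(2H)^{p-1}\|\Delta\|_1\le C.
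\]
Hence $\|u^-\|_p\le C$ as well.

Split $u^-$ and $\Delta$ into their restrictions to the three regions $\{x\in[-R,R)\}$, $\{x\notin[-R,R),\,y\in[-R,R)\}$ and the rest. Up to an exchange of the variables, \eqref{rank} applies to each piece with $N\le2R/\eps$. So $(\nu\times\nu)(u^-)$ and $(\nu\times\nu)(\Delta)$ are $o(n^{3/2})$ in $L^1(P)$.

Finally, $|h-u^-|\le\Delta+|h|\one_{\{|h|>H\}}$, and $E\sum_{i,j}\Delta(X_i,X_j)=E(\nu\times\nu)(\Delta)+n^2\|\Delta\|_1$. Expanding $\nu\times\nu$ into four terms, we obtain
\[
E|(\nu\times\nu)(h-u^-)|\le E(\nu\times\nu)(\Delta)+4n^2\big(\|\Delta\|_1+MH^{1-p}\big)=o(n^{3/2}).
\]
The diagonal terms contribute $O(n)$ in $L^1(P)$, and the assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{free}(b)]
For a small $\vartheta\in(0,\frac14)$ put $v=1-3\vartheta$ and $a=(1-4\vartheta)p/(2p-2)<1$. Choose $\vartheta$ so that $\gamma(2-v)<a$. Let $N$ run through an infinite set of powers of $4$ with $\sum N^{-a}<1$, so sparse that each $N$ and its predecessor $N_-$ satisfy $N\ge N_-^{13/\vartheta}$. Define
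\[
\mu_N=N^{-a},\qquad H_N=N^{2a-v},\qquad R_N=N^{2-v},\qquad n_N=\lceil N^{2v+\vartheta}\rceil.
\]
Identify $S_N=\{R_N+kN^{-v}:0\le k<N^2\}\subset[R_N,2R_N)$ with the affine plane over the field with $N$ elements. Fix $N/2$ directions, and call the lines in these directions admissible.

For each $N$, independently, let $(\ell_i^N)_i$ be a stationary chain of uniformly distributed admissible lines, redrawn at each step with probability $1/n_N$. Independently at each time $i$, select the label $N$ with probability $\mu_N$ and let $X_i$ be uniform on $\ell_i^N$. With the remaining probability let $X_i=0$. Then $E|X_1|^\gamma\le\sum\mu_N(2R_N)^\gamma<\infty$.

Let $h=\sum_Nh^N$. Here $h^N=H_N$ on the squares of side $N^{-v}$ centered at the pairs of distinct points of $S_N$ that share an admissible line, and $h^N=0$ elsewhere.

\emph{Moments and continuity.} We have $h(X_i,X_i)=0$. Under the other laws in $\cP$, the $p$-th moment of $h$ is at most $\sum H_N^p\mu_N^2=\sum N^{-p\vartheta}$. Under $F\times F$, the mean oscillation of $h^N$ on a ball of radius $\eps$ is zero for $\eps<N^{-v}/2$. It is at most $H_N\mu_N^2=N^{-v}$ for $\eps<R_N/4$, and always at most $H_N\le R_N$. Summing two geometric series gives the variation condition.

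\emph{Condition \eqref{srd}.} Let $\bar f(\ell)$ be the average of $f$ over a line $\ell$. For $k\ge1$,
\[
\cov[f(X_1),f(X_{1+k})]=\sum_N\mu_N^2(1-1/n_N)^k\var[\bar f(\ell_1^N)].
\]
Nonparallel lines meet in exactly one point. So, on centered functions on $S_N$, averaging along different directions gives projections with mutually orthogonal ranges. By the inequalities of Bessel and H\"older,
\[
\var[\bar f(\ell_1^N)]\le\frac2N\cdot\frac1{N^2}\sum_{x\in S_N}f(x)^2\le\frac2N\,\mu_N^{-2/p}\|f\|_p^2 .
\]
Since $n_N\mu_N^{2-2/p}/N\le2N^{-\vartheta}$, the covariances add up to at most $C\|f\|_p^2$.

\emph{Failure of tightness.} Take $n=n_N$ and let $\theta_N=\iint h^N\,dF\,dF\le N^{-v}/2$. With probability at least $1/e$, the line $\ell_i^N$ is not redrawn between the times $1$ and $n$. The label $N$ occurs $n\mu_N(1+o_P(1))$ times, because $n\mu_N\to\infty$. Two points drawn from the same line coincide with probability $1/N$. So on this event,
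\[
U_n(h^N)-\theta_N\ge N^{-v}\big(\tfrac12-o_P(1)\big).
\]
The kernels with $N'>N$ are nonnegative, so they contribute at least $-\sum_{N'>N}\theta_{N'}=-o(N^{-v})$ to $U_n(h)-\theta$. On the support of the data, the kernels with $N'<N$ are made up of at most $2N_-^4$ products of indicators, with coefficients at most $N_-^2$. By the variance bound just proved, they contribute $O_P(N_-^6n^{-1/2})=o_P(N^{-v})$.

As $\sqrt n\,N^{-v}\to\infty$, the sequence $\sqrt n\,(U_n(h)-\theta)$ is not tight. Its linear part is bounded in $L^2(P)$ by \eqref{srd}, so $\sqrt n\,U_n(h_2)$ is not tight.
\end{proof}

\subsection{Bootstrapping U-Statistics}

\begin{proof}[Proof of Theorem \ref{boot}]
Let $n$ be a power of $2$, and consider the sample sizes $m\in(n/2,n]$ with their own $b$ and $l$; note that $bl\ge m/2$. Let $N_i$ count how often the index $i$ is resampled, with $N_i=0$ for $i>m$. Then
\[
R_m^\star:=bl(bl-1)U_m^\star(h_2)=\sum_{i,j\le n}N_iN_jh_2(X_i,X_j)-\sum_{i\le n}N_ih_2(X_i,X_i).
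\]
The vector $(N_i)$ is independent of the data. Each $N_i$ is binomial with mean at most one, so $P[N_i\ge t]\le1/t!$ for $t=\lceil\log n\rceil$.

For every $m$, draw $n^{10}$ independent copies of this vector. With probability at least $1-n^{12}/t!$, all their entries are at most $t$. Condition on the copies, and apply Lemma \ref{weight} with $\tau=\frac12$ and $A=11$ to the vectors $(N_i/t)$. In addition, $\sum_{i\le n}|h_2(X_i,X_i)|\le n^{5/4}$ with probability $1-O(n^{-1/4})$. Thus, for some $c\in(0,\frac14]$, with probability $1-O(n^{-c})$ all copies of all $R_m^\star$ are bounded in modulus by $x_n=2t^2n^{3/2-c}$.

Let $B_n$ be the event, determined by the data, that $P^\star[|R_m^\star|>x_n]>n^{-10}$ for some $m\in(n/2,n]$. On $B_n$, the conditional probability that some copy exceeds $x_n$ is at least $1-1/e$. It follows that $P[B_n]=O(n^{-c})$.

By Chebyshev's inequality, $\max_{i,j\le n}|h_2(X_i,X_j)|\le n^2$ with probability $1-O(n^{-2})$, and then $|R_m^\star|\le n^4$. Hence, with probability $1-O(n^{-c})$,
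\[
\max_{n/2<m\le n}E^\star\big[(R_m^\star)^2\big]\le x_n^2+n^{-2}=o(n^3).
\]
The Borel--Cantelli lemma along the powers of $2$ proves \eqref{bootdeg}.

It remains to treat the linear part. Its bootstrap consistency under a CLT and strong mixing is essentially due to Radulovi\'c \cite{radu}; we include a proof for circular blocks. Let $Y_k$ be $l^{-1/2}$ times the sum of $h_1$ over the block starting at $k$. The variables $m^{-1}(\sum_{i\le m}h_1(X_i))^2$ converge in law together with their means, so they are uniformly integrable. A block that wraps around the circle consists of two ordinary stretches. Therefore the $Y_k^2$ are uniformly integrable in $k$ and $n$. For fixed $R$,
\[
\var\Big[\frac1n\sum_{k=1}^n\min\{Y_k^2,R\}\Big]\le CR^2\Big(\frac ln+\alpha(l)\Big)\to0.
\]
It follows that $n^{-1}\sum_kY_k^2\to\sigma^2$ in probability. Moreover, $E(n^{-1}\sum_kY_k)^2=O(l/n)$, and for each $\eps>0$
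\[
E\Big[\frac1n\sum_kY_k^2\one_{\{|Y_k|>\eps\sqrt b\}}\Big]\to0 .
\]
Under $P^\star$, the variable $(bl)^{-1/2}\sum_ih_1(X_i^\star)$ is $b^{-1/2}$ times a sum of $b$ independent uniform draws from $Y_1,\dots,Y_n$. Its conditional variance thus tends to $\sigma^2$ in probability. Lindeberg's theorem, applied along almost surely convergent subsequences, shows that its centered conditional law tends to $N(0,\sigma^2)$ in probability.

By \eqref{bootdeg}, the degenerate part affects neither the limit of the variance nor the limit law. Theorem \ref{main} and the continuity of the normal distribution function complete the proof.
\end{proof}

\end{document}
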